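# Beyond Contractions: Convergence of Joint Iterative Policy Evaluation through Tail Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint iterative policy evaluation (JIPE) computes the means and mixed second moments of the returns of different actions. The main theorem of *Beyond Marginals* states that, after $k$ iterations, the errors in these moments are $\mathcal O(\gamma^k)$ and $\mathcal O(\gamma^k/(1-\gamma))$. The existing proofs estimate the effect of one Bellman update, and then either solve a recurrence or tune a norm in which the update contracts. We give a proof that needs none of these steps. The $k$th iterate consists exactly of the moments of the returns with their tails after time $k$ replaced, and those tails have weight $\gamma^k$. One random sign makes this description valid for every initialization, including those that are not the moments of any return distribution. The resulting constants are optimal for every $k$.

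## 1 Introduction

Reinforcement learning models an agent's environment as a Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, random rewards and a discount factor $0<\gamma<1$ (Puterman, 1994). Fix a stationary policy $\pi$. The return $Z^\pi(s,a)=\sum_{t\ge0}\gamma^tR_t$ is the discounted reward obtained by playing $a$ at $s$ and following $\pi$ afterward.

**Joint returns.** When several actions are exposed to the same randomness, their returns can be dependent. *Beyond Marginals* (Anonymous, n.d.; henceforth BM) introduces JIPE to compute the moments $\mathbb E[Z^\pi(s,a)]$ and $\mathbb E[Z^\pi(s,a)Z^\pi(s,\tilde a)]$. Its Theorem 1 establishes geometric convergence, using three seminorms and a lemma on recurrences. The simplest proof we know of is due to Kaya et al. (2026a). They observe that the true moments are a fixed point of the update, and prove that the update contracts once second moments are weighted by $(1-\gamma)/2$.

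### 1.1 Motivation

Two examples contain the whole argument.

**Example 1.** *Start JIPE from zero. Each update accounts for one more reward, so the $k$th iterate lists the moments of the truncated returns $\sum_{t<k}\gamma^tR_t$. These differ from the true returns by $\mathcal O(\gamma^k)$, and hence so do their moments.*

For another initialization, we would like to append a terminal payoff whose moments are the initial values. Such a payoff need not exist.

**Example 2.** *No real random variable has mean $0$ and second moment $-1$. However, JIPE treats a second moment as the expected product of two factors, and never requires their terminal payoffs to agree. If $\xi$ is a fair random sign, then $\xi$ and $-\xi$ both have mean $0$, and their product is $-1$.*

### 1.2 Contribution

- We prove Theorem 1 of BM by comparing the true returns with returns whose tails have been replaced. The proof takes no fixed-point property as input, introduces no auxiliary norm and iterates no inequality.
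- We obtain bounds that are attained for every $k$. They imply the explicit bounds in BM's proof and the weighted-norm rate of Kaya et al. (2026a).

## 2 Joint Returns: The Framework

### 2.1 Modeling of Correlations via Joint Transitions

The assumptions are those of BM. The state space may be any measurable space, and $\pi$ may be randomized.

**Assumption 1.** *There are $N<\infty$ actions.*

**Assumption 2.** *Rewards lie in $[r_{\min},r_{\max}]$ almost surely. We set $B:=\max\{|r_{\min}|,|r_{\max}|\}$.*

Write $\mathcal X:=\mathcal S\times\mathcal A$. Let $\mathcal Y\subseteq\mathcal X^2$ contain every same-state pair $((s,a),(s,\tilde a))$.

**Definition 1** (Joint transition). *A joint transition is a Markov kernel that draws, from $y=(x,\tilde x)\in\mathcal Y$, two rewards $R,\tilde R$ and a successor $(X',\tilde X')\in\mathcal Y$. The pairs $(R,X')$ and $(\tilde R,\tilde X')$ are distributed as one step of the MDP under $\pi$, from $x$ and from $\tilde x$ respectively. They coincide if $x=\tilde x$, and are otherwise coupled arbitrarily.*

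Repeated transitions from $Y_0=y$ generate pairs $Y_t=(X_t,\tilde X_t)$ and rewards $R_t,\tilde R_t$. We write $\mathbb E_y$ for expectation along this trajectory. The history $\mathcal F_t$ consists of $Y_0,\dots,Y_t$ and the rewards with index less than $t$. The two returns and their true moments are

$$
Z=\sum_{t\ge0}\gamma^tR_t,\qquad \tilde Z=\sum_{t\ge0}\gamma^t\tilde R_t,\qquad
\big(\mu^\pi(x),\,\mu^\pi(\tilde x),\,\bar\Sigma^\pi(y)\big)=\mathbb E_y\big[(Z,\tilde Z,Z\tilde Z)\big].
$$

Each branch on its own is an ordinary trajectory of the MDP, so $\mu^\pi$ is the usual Q-function.

### 2.2 Joint Iterative Policy Evaluation (JIPE)

A *table* $M=(\mu,\bar\Sigma)$ consists of bounded measurable functions $\mu:\mathcal X\to\mathbb R$ and $\bar\Sigma:\mathcal Y\to\mathbb R$. We impose no symmetry or positivity, so for finite $\mathcal S$ any real array is a table. We write

$$
M(y):=\big(\mu(x),\mu(\tilde x),\bar\Sigma(y)\big),\qquad M^\pi:=(\mu^\pi,\bar\Sigma^\pi).
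$$

The entries at a single state form a vector $\mu(s)\in\mathbb R^N$ and a matrix $\bar\Sigma(s)\in\mathbb R^{N\times N}$. As in BM's proof, $\|\cdot\|_\infty$ is the supremum of the absolute values of the entries.

**Definition 2** (Joint Bellman operator). *The table $\mathcal TM=(\mu',\bar\Sigma')$ is given by*

$$
\begin{aligned}
\mu'(x)&=\mathbb E\big[R_0+\gamma\mu(X_1)\mid X_0=x\big],\\
\bar\Sigma'(y)&=\mathbb E_y\big[R_0\tilde R_0+\gamma R_0\,\mu(\tilde X_1)+\gamma\tilde R_0\,\mu(X_1)+\gamma^2\bar\Sigma(Y_1)\big].
\end{aligned}\tag{1}
$$

*JIPE is the iteration $M^{k+1}=\mathcal TM^k$, where $M^k=(\mu^k,\bar\Sigma^k)$.*

Equations (1) are the joint Bellman equations of BM with the products multiplied out. If the two branches always share their next state, we can take $\mathcal Y$ to be the same-state pairs, which gives exactly BM's table. In general, the equations also involve pairs at different states, and we can take $\mathcal Y=\mathcal X^2$ as Kaya et al. (2026a) do. The theorem covers both cases. Appendix B explains why the additional pairs are needed.

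**Theorem 1** (Convergence of JIPE). *Let Assumptions 1 and 2 hold, and let $M^0$ be any table. Put $\varepsilon_1:=\|\mu^0-\mu^\pi\|_\infty$ and $\varepsilon_2:=\|\bar\Sigma^0-\bar\Sigma^\pi\|_\infty$. For every $k\ge0$,*

$$
\|\mu^k-\mu^\pi\|_\infty\le\gamma^k\varepsilon_1,\qquad
\|\bar\Sigma^k-\bar\Sigma^\pi\|_\infty\le 2B\,\frac{1-\gamma^k}{1-\gamma}\,\gamma^k\varepsilon_1+\gamma^{2k}\varepsilon_2. \tag{2}
$$

*In particular, uniformly in $s\in\mathcal S$,*

$$
\|\mu^k(s)-\mu^\pi(s)\|_\infty=\mathcal O(\gamma^k),\qquad
\|\bar\Sigma^k(s)-\bar\Sigma^\pi(s)\|_\infty=\mathcal O\!\left(\frac{\gamma^k}{1-\gamma}\right).
$$

The proof is in Appendix A.

**Remark 1** (Earlier bounds). Dropping the factor $1-\gamma^k$ from (2) gives the explicit bounds in BM's proof. For rewards in $[0,1]$ and $\lambda=2/(1-\gamma)$, the second bound reads

$$
\|\bar\Sigma^k-\bar\Sigma^\pi\|_\infty/\lambda\le\gamma^k\big[(1-\gamma^k)\varepsilon_1+\gamma^k\varepsilon_2/\lambda\big]\le\gamma^k\max\{\varepsilon_1,\varepsilon_2/\lambda\}.
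$$

Together with the first bound, this is the rate of Kaya et al. (2026a). The fixed-point property also follows: taking $M^0=M^\pi$ gives $\mathcal TM^\pi=M^\pi$, and starting from any fixed table shows that there is no other.

**Remark 2** (Optimality). Take one state and let every reward equal $B$. Start from $\mu^0=\mu^\pi+\varepsilon_1$ and $\bar\Sigma^0=\bar\Sigma^\pi+\varepsilon_2$. Identity (5) below then gives equality in both parts of (2), for every $k$.

## 3 Conclusion

From any initialization, JIPE computes the moments of random variables that share their first $k$ rewards with the true returns. This explains both factors in the convergence rate: $\gamma^k$ is the weight of the replaced tail, and $1/(1-\gamma)$ comes from the accumulated reward that multiplies it.

## References

Anonymous (n.d.). Beyond marginals: Capturing dependent returns through joint moments in distributional reinforcement learning. Manuscript.

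M. G. Bellemare, W. Dabney and R. Munos (2017). A distributional perspective on reinforcement learning. *ICML*. arXiv:1707.06887.

M. G. Bellemare, W. Dabney and M. Rowland (2023). *Distributional Reinforcement Learning*. MIT Press.

E. C. Kaya, M. Ghasemi and A. Hashemi (2026a). Joint MDPs and reinforcement learning in coupled-dynamics environments. arXiv:2603.06946.

E. C. Kaya, A. Pourghani, M. Ghasemi, V. Gupta and A. Hashemi (2026b). Learning to control coupled-dynamics environments with joint Markov decision processes. arXiv:2608.22765.

M. L. Puterman (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

M. Rowland, R. Dadashi, S. Kumar, R. Munos, M. G. Bellemare and W. Dabney (2019). Statistics and samples in distributional reinforcement learning. *ICML*.

M. J. Sobel (1982). The variance of discounted Markov decision processes. *Journal of Applied Probability* 19, 794–802.

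A. Tamar, D. Di Castro and S. Mannor (2013). Policy evaluation with variance related risk criteria in Markov decision processes. arXiv:1301.0104.

## A Proof of Theorem 1

The construction in Example 2 works for any three numbers.

**Lemma 1.** *Let $p,q,c\in\mathbb R$, and let $\xi$ be uniform on $\{-1,1\}$. Then $W=p+\xi$ and $\tilde W=q+(c-pq)\xi$ satisfy $\mathbb E[(W,\tilde W,W\tilde W)]=(p,q,c)$.*

*Proof.* Use $\mathbb E\xi=0$ and $\xi^2=1$. $\square$

*Proof of Theorem 1.* Fix $k$ and $y=(x,\tilde x)$. For bounded random variables $U,\tilde U$, write

$$
m_t(U,\tilde U):=\mathbb E_y\big[(U,\tilde U,U\tilde U)\mid\mathcal F_t\big].
$$

Split the returns at time $k$ as $Z=G+\gamma^kV$ and $\tilde Z=\tilde G+\gamma^k\tilde V$, where $G=\sum_{t<k}\gamma^tR_t$ and $\tilde G=\sum_{t<k}\gamma^t\tilde R_t$. Build replacement tails $W,\tilde W$ by applying Lemma 1 to the triple $M^0(Y_k)$, with $\xi$ independent of the trajectory. They are bounded because $M^0$ is. The Markov property and the lemma give, respectively,

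$$
m_k(V,\tilde V)=M^\pi(Y_k),\qquad m_k(W,\tilde W)=M^0(Y_k). \tag{3}
$$

Prepending a reward applies $\mathcal T$ to the moments. That is, for any table $M$,

$$
m_{t+1}(U,\tilde U)=M(Y_{t+1})\quad\Longrightarrow\quad m_t(R_t+\gamma U,\ \tilde R_t+\gamma\tilde U)=(\mathcal TM)(Y_t). \tag{4}
$$

Indeed, expanding the product and conditioning first on $\mathcal F_{t+1}$ and then on $\mathcal F_t$ gives exactly (1).

Starting from $(W,\tilde W)$, apply (4) for $t=k-1,\dots,0$ to obtain

$$
M^k(y)=m_0(G+\gamma^kW,\ \tilde G+\gamma^k\tilde W).
$$

By definition, $M^\pi(y)$ is the same expression with $V,\tilde V$ in place of $W,\tilde W$. Subtracting,

$$
\begin{aligned}
\mu^k(x)-\mu^\pi(x)&=\gamma^k\,\mathbb E_y[W-V],\\
\bar\Sigma^k(y)-\bar\Sigma^\pi(y)&=\gamma^k\,\mathbb E_y\big[G(\tilde W-\tilde V)+\tilde G(W-V)\big]+\gamma^{2k}\,\mathbb E_y\big[W\tilde W-V\tilde V\big].
\end{aligned}\tag{5}
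$$

Given $\mathcal F_k$, the sums $G,\tilde G$ are known and at most $B(1-\gamma^k)/(1-\gamma)$ in absolute value. By (3), the conditional means of $W-V$, $\tilde W-\tilde V$ and $W\tilde W-V\tilde V$ are at most $\varepsilon_1$, $\varepsilon_1$ and $\varepsilon_2$ in absolute value. This proves (2). $\square$

## B Indexing of the Moment Table

This appendix concerns the statement of the theorem and is not used in its proof.

BM defines its operator through the joint Bellman equations, whose cross term involves both successors. It stores only same-state moments, however, and its appendix reads the $\gamma^2$ term from an entry at the first action's successor. If that reading is taken as the definition, the iteration can have the wrong limit.

**Example 3.** *At $s_0$, both actions pay $0$. Action 1 leads to $s_+$ and action 2 leads to $s_-$. These states are absorbing, and every action at $s_\pm$ pays $\pm1$. All returns are deterministic, so under every coupling*

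$$
\mathbb E[Z^\pi(s_0,1)Z^\pi(s_0,2)]=-\frac{\gamma^2}{(1-\gamma)^2}.
$$

*Every same-state second-moment entry at $s_+$ or $s_-$ converges to $1/(1-\gamma)^2$. An update that reads one of these entries therefore converges to $+\gamma^2/(1-\gamma)^2$ at $s_0$.*

The continuation must thus be read at the pair of successors, as in (1) and in Kaya et al. (2026a; 2026b).

No valid case is lost by this choice. Suppose that, in some MDP, the same-state variant does fix $M^\pi$. By the triangle inequality, as in BM, its mean and second-moment errors satisfy $a_{k+1}\le\gamma a_k$ and $b_{k+1}\le2B\gamma a_k+\gamma^2b_k$. The errors in the one-state MDP of Remark 2 satisfy these relations with equality. By induction they dominate $a_k$ and $b_k$, so (2) holds for the variant as well.

## C Related Work

Sobel (1982) derived equations for the variance and higher moments of a discounted return. Bellemare et al. (2023, Chapter 8) prove that the corresponding iteration converges, and BM adapts their argument to mixed moments. Tamar et al. (2013) use a weighted norm to make a projected update of the first two moments contract. Kaya et al. (2026a) give the weighted-norm proof for JIPE, and the explicit operator (1) on pairs is theirs.

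Reading the $k$th iterate of value iteration as a $k$-step problem with a terminal payoff is classical (Puterman, 1994). Comparing two returns that share their initial rewards is the coupling behind the Wasserstein contraction of Bellemare et al. (2017, Lemma 3), who note that convergence of moments follows. The closest argument to ours is that of Kaya et al. (2026b), who apply this coupling to joint return laws and deduce convergence of their second moments.

These distributional arguments start from probability laws, so they do not directly cover an arbitrary table such as that of Example 2. Our addition is to give the two factors separate terminal payoffs, even when the moment is a square. Every table then becomes realizable, and no metric on distributions is needed. Lemma 1 itself is an elementary fact for which we claim no novelty. It plays the role of an imputation in the sense of Rowland et al. (2019), used here only in the analysis.

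## D Limitations

The weighted-norm proof is also short. Our saving lies in the ingredients: the fixed-point property, the choice of norm and the contraction estimate are replaced by a splitting of the return and Lemma 1. Contraction remains useful for sampled and projected updates, which we do not treat. We also do not revisit BM's results on Gaussian mixture approximations.
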